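# A Lower Bound for Multi-Step Projection Methods with a Residual-Weighted Line Search for Monotone Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Keywords:** Monotone nonlinear equations; Derivative-free method; Multi-step method; Projection method; Iteration complexity; Lower bound

**Abstract.** The optimal residual rate for Lipschitz monotone equations is of order $1/N$. This paper shows that Sukprasert's inertial multi-step projection method cannot reach that rate, however its memory, weights, coefficients, safeguard and step sizes are chosen. The result covers every hyperplane projection method that uses the same residual-weighted line search and moves in the span of the residuals at its extrapolated and accepted trial points. Trial steps may be arbitrarily long, and coefficients may be chosen with full knowledge of the mapping. The line-search constant is fixed and positive, and the total inertial displacement is at most a small multiple of the initial distance bound. For each large $N$, we construct one cocoercive system with at most $5N$ unknowns on which all such methods keep a residual of order at least $N^{-7/8}(\log N)^{-1/4}$ for $N$ iterations. We also prove that the same class contains runs with rate $1/N$ for affine monotone systems, and for cocoercive systems when the line-search constant is zero.

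## 1. Introduction

We consider the system
$$F(x)=0, \tag{1.1}$$
where $F:\mathbb R^n\to\mathbb R^n$ is monotone and $L$-Lipschitz, and a solution lies within distance $R$ of the initial point. The projection technique of Solodov and Svaiter [13] finds a trial point $z_k=w_k+\alpha_kd_k$ and projects $w_k$ onto the hyperplane through $z_k$ with normal $F(z_k)$. A common acceptance rule is the residual-weighted line search of Li and Li [9],
$$-\langle F(z_k),d_k\rangle\ge\sigma\alpha_k\|F(z_k)\|\,\|d_k\|^2. \tag{1.2}$$

Multi-step variants use several earlier iterations [5, 14]. In the self-adaptive inertial multi-step projection method (AIMSPM) of Sukprasert [14], $w_k$ is a summable inertial perturbation of the iterate $x_k$. The direction is $-F(w_k)$ plus an orthogonalized average of past displacements, whose relative size is capped by a safeguard $\kappa$. Global convergence is proved there, without a rate. The memory, weights and trial coefficient are left free, which raises the question of how much a good choice can gain.

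Kimiaei, Shabani and Breuß [7] obtain the best-iterate rate $O(N^{-1/2})$ for subspace projection methods with an unweighted line search and angle and scaling safeguards. Anchored methods, which omit the projection, attain $O(LR/N)$ [2, 8, 10, 15]. Affine examples show that this order is optimal [11, 12], even with arbitrary memory and coefficients [6]. Lower bounds of order $N^{-1/2}$ are known for stationary methods with fixed memory [3], but they do not cover adaptive coefficients. For unrestricted memory, coefficients and step sizes, we know of no published lower bound above order $1/N$.

If the initial step $\rho$ and the safeguard $\kappa$ are frozen, each trial step is at most a fixed multiple of the residual. Slow examples are then easy to find, but they reflect only the shortness of the steps. We impose no such restriction. Rule (1.2) accepts a trial point at distance $\ell$ while moving the iterate by as little as $\sigma\ell^2$. A method can therefore explore far from its iterates and store the directions it finds.

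The main contributions are as follows:

(i) for fixed $\sigma>0$ and $R$, and total inertial displacement at most a small multiple of $R$, we construct a cocoercive system in dimension at most $5N$ on which every method of Definition 2.2 using (1.2) has residuals at least $cLR\,N^{-7/8}(\log N)^{-1/4}$ during its first $N$ iterations (Theorem 4.6);

(ii) for sufficiently large $R$, AIMSPM started from $x_0=x_1$ consequently needs $\Omega(\mathrm{Tol}^{-8/7}\log^{-2/7}(1/\mathrm{Tol}))$ iterations in the worst case, even if its remaining parameters are tuned at every iteration (Corollary 4.7);

(iii) for affine monotone systems, the same class contains runs with rate $O(1/N)$, so no affine example can prove (i) (Proposition 5.1); and

(iv) for $\sigma=0$ and cocoercive $F$, an explicit projection method with exact line search satisfies $\|F(z_k)\|\le LR/k$ (Proposition 5.2).

We do not prove that the exponent $7/8$ is sharp. The lower bound does not cover non-summable inertia, or directions that leave the stated span, for example by including residual vectors at rejected trial points.

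Section 2 defines the class of methods. Section 3 constructs the system, and Section 4 proves the lower bound. Section 5 gives the two upper bounds, and Section 6 concludes.

## 2. Preliminaries

Let $S$ be the solution set of (1.1), and write $t_+=\max\{t,0\}$.

**Definition 2.1.** A mapping $F$ is *$1/L$-cocoercive* if
$$\langle F(x)-F(y),x-y\rangle\ge L^{-1}\|F(x)-F(y)\|^2\qquad\text{for all }x,y.$$

Such a mapping is monotone and $L$-Lipschitz. We shall use the following identity for a linear map $Q$:
$$\langle (I-Q)v,v\rangle=\tfrac12\|(I-Q)v\|^2+\tfrac12\big(\|v\|^2-\|Qv\|^2\big). \tag{2.1}$$

**Definition 2.2.** Let $\sigma\ge0$, $p>1$, $\gamma\in(0,2)$ and $E\ge0$. A *$(\sigma,p,\gamma,E)$-run* from $x_1$ is a sequence $(x_k,w_k,z_k)$ satisfying the following conditions, where
$$V_0=\{0\},\qquad V_k=\operatorname{span}\{F(w_j),F(z_j):j\le k\}.$$

- **(R1)** $w_k\in x_1+V_{k-1}$ and $\|w_k-x_k\|\le\varepsilon_k$, with $\sum_k\varepsilon_k\le E$.
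- **(R2)** $z_k\in x_1+V_{k-1}+\mathbb RF(w_k)$ and
$$\langle F(z_k),w_k-z_k\rangle\ge\sigma\|F(z_k)\|\,\|w_k-z_k\|^p. \tag{2.2}$$
- **(R3)** $x_{k+1}=w_k-\gamma\xi_kF(z_k)$, where $\xi_k=\langle F(z_k),w_k-z_k\rangle/\|F(z_k)\|^2$, or $\xi_k=0$ if $F(z_k)=0$.

Multiplying (1.2) by $\alpha_k$ gives (2.2) with $p=2$. Thus AIMSPM, started from $x_0=x_1$ with empty memory, generates a $(\sigma,2,1,\sum_k\varepsilon_k)$-run. The definition does not restrict how coefficients are found. In particular, any number of additional evaluations may be used to select them.

Put $\ell_k=\|w_k-z_k\|$ and $\delta_k=\xi_k\|F(z_k)\|$. The next lemma is the standard projection estimate [13].

**Lemma 2.3.** *Let $F$ be monotone, $x^*\in S$ and $F(z_k)\ne0$. Then*
$$\sigma\ell_k^p\le\delta_k\le\frac{\langle F(z_k),w_k-x^*\rangle}{\|F(z_k)\|}, \tag{2.3}$$
$$\|x_{k+1}-x^*\|^2\le\|w_k-x^*\|^2-\gamma(2-\gamma)\delta_k^2. \tag{2.4}$$
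*Moreover, the segment $[w_k,x_{k+1}]$ lies within distance $\ell_k$ of $z_k$.*

*Proof.* Condition (2.2) and $\langle F(z_k),z_k-x^*\rangle\ge0$ give (2.3). If $\langle F(z_k),w_k-y\rangle\ge\delta_k\|F(z_k)\|$, expanding the square gives
$$\|x_{k+1}-y\|^2\le\|w_k-y\|^2-\gamma(2-\gamma)\delta_k^2.$$
Apply this with $y=x^*$ and with $y=z_k$. ∎

## 3. Construction of the Hard System

The linear part of the system transports a Gaussian profile along a mesh. To first order, a projection step reduces the amplitude of the profile only if the trial point is ahead of the iterate. The nonlinear part places a *gate* at each position. A gate keeps the residual large until its position has been visited many times. Visits from a distance are limited because each consumes part of the finite sum $\sum_k\delta_k^2$.

Revealing one coordinate per evaluation is the classical chain technique; see [1, 12]. Here the chain inside a gate advances only when that gate is visited.

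Fix $\sigma\in(0,1]$, $p>1$ and $\gamma\in(0,2)$, and set
$$a=\tfrac1{10}\,\sigma\,100^{-p}.$$
Let $b\in(0,a/100]$ be sufficiently small in terms of $\sigma,p,\gamma$. Let $N$ be sufficiently large in terms of these four numbers. Define
$$r=\Big(\frac{10^4\log^2N}{b^3N}\Big)^{1/(4p)},\qquad h=\frac b{Nr},\qquad K=\frac{r^{1-p}}b. \tag{3.1}$$
Choose $T=2^J\in[K^2,2K^2)$ with $J$ an integer, and put $M=4Kh\sqrt T$.

For large $N$ we have $r\le b$, $b^{-2}\le K^2\le\sqrt N/b^2$ and $J+1\le\log N$. Also $K^4h/r^3=10^{-4}\log^{-2}N$ and $M^2\le32K^4h^2$. Hence
$$K^4h\le r^3,\qquad 216(J+1)^2M^2\le hr^3. \tag{3.2}$$

### 3.1. The moving profile

In $L^2(\mathbb R)$, let $\Gamma_t(x)=(2/\pi)^{1/4}e^{-(x-t)^2}$. Dots denote derivatives in $t$. From $\langle\Gamma_s,\Gamma_t\rangle=e^{-(s-t)^2/2}$ we obtain
$$\|\Gamma_t\|=\|\dot\Gamma_t\|=1,\qquad\|\ddot\Gamma_t\|=\sqrt3,\qquad\|\dddot\Gamma_t\|=\sqrt{15},$$
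$$\langle\Gamma_t,\ddot\Gamma_t\rangle=-1,\qquad\langle\Gamma_s,\dot\Gamma_t\rangle\le(s-t)_+. \tag{3.3}$$

Divide $[-Nh,3Nh)$ into $4N$ intervals of length $h$. Let $U\subset L^2(\mathbb R)$ consist of the functions that are constant on each interval and vanish elsewhere. Let $U_0$ be the subspace of functions vanishing on the last interval. With $Z$ the truncated right shift by one interval, define
$$Du=h^{-1}(u-Zu)+ru.$$
For $y\in U_0$ and $\phi_t\in\{\Gamma_t,\dot\Gamma_t\}$, we have $\langle Zy,\phi_t\rangle=\langle y,\phi_{t-h}\rangle$. Taylor's formula and $h\le r$ give
$$|\langle Dy,\phi_t\rangle-\langle y,\dot\phi_t\rangle|\le3r\|y\|. \tag{3.4}$$

For $u\in U$, define the deviation and the amplitude by
$$\mathrm d(u)=\inf_t\|u-\Gamma_t\|,\qquad\mu(u)=\sup_t\langle u,\Gamma_t\rangle.$$
Both functions are 1-Lipschitz.

**Lemma 3.1.** *Let $u,y\in U$ satisfy $\mathrm d(u),\mathrm d(y)\le1/20$.*

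*(a) The function $t\mapsto\langle u,\Gamma_t\rangle$ has a unique maximizer $\pi(u)$, called the position of $u$. It lies in $[-Nh,3Nh]$, and $\pi$ is continuously differentiable on $\{\mathrm d<1/20\}$.*

*(b) If $\|y-u\|\le1/20$, then*
$$|\pi(y)-\pi(u)|\le2\|y-u\|,\qquad\langle y,\dot\Gamma_{\pi(u)}\rangle\le2(\pi(y)-\pi(u))_+.$$

*(c) If $u\in U_0$, then $\|Du\|\ge1/2$.*

*Proof.* Maximizers exist because $\mu(u)>0$ and $\langle u,\Gamma_t\rangle\to0$ as $|t|\to\infty$. They are exactly the minimizers of $\|u-\Gamma_t\|$. This distance is at least $2^{-1/2}$ when $t\notin[-Nh,3Nh]$.

Suppose $\|y-u\|\le1/20$, and let $s,t$ be maximizers for $y,u$, respectively. Then $\|\Gamma_s-\Gamma_t\|\le3/20$, which forces $|s-t|\le1/5$. For $t'$ between $s$ and $t$ we have $\|y-\Gamma_{t'}\|\le1/4$, so $\langle y,\ddot\Gamma_{t'}\rangle\in[-\frac32,-\frac12]$. Since $\langle y,\dot\Gamma_s\rangle=\langle u,\dot\Gamma_t\rangle=0$, the mean value theorem yields
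$$\langle y-u,\dot\Gamma_t\rangle=\langle y,\dot\Gamma_t\rangle=\theta(s-t),\qquad\theta\in[\tfrac12,\tfrac32].$$
This proves (b) and, with $y=u$, uniqueness. Differentiability follows from the implicit function theorem.

Finally, (3.4) gives $|\langle Du,\dot\Gamma_{\pi(u)}\rangle|\ge1-\sqrt3/20-4r\ge1/2$, which proves (c). ∎

### 3.2. The gates

On $\mathbb R^T$, let $Z$ again be the truncated right shift, and put
$$B=I-Z,\qquad W_l=I-(Z^\top)^{2^l},\qquad W=\frac1{4(J+1)}\sum_{l=0}^J2^{-l}W_l.$$
Note that $W_J=I$. Let $P$ be the projection onto
$$\Delta=\{v:M\ge v_1\ge\dots\ge v_T\ge0\}.$$
For $\chi\in[0,1]$, define
$$G(\chi,v)=4(v-Pv)+WPv+\chi\,(BPv-Me_1). \tag{3.5}$$

**Lemma 3.2.** *The mapping $G$ has the following properties.*

*(a) If $v$ is supported in the first $j\ge0$ coordinates, then so is $G(0,v)$, and $G(\chi,v)$ is supported in the first $j+1$ coordinates.*

*(b) If $v_T=0$, then $\|G(1,v)\|\ge Kh$.*

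*(c) $G(0,0)=0$, and $G(1,\cdot)$ has a zero of norm at most $2M\sqrt T$.*

*(d) If $g=G(\chi,v)-G(\chi',v')$, then*
$$\langle g,v-v'\rangle\ge\tfrac1{28}\|g\|^2-9(J+1)^2M^2|\chi-\chi'|^2.$$

*Proof.* (a) Setting all coordinates after the $j$th to zero preserves $\Delta$ and does not increase the distance to $v$. Thus $Pv$ is supported in the first $j$ coordinates. The matrix $W$ is upper triangular, and $B$ extends the support by at most one coordinate.

For the remaining parts, observe that if $\bar v\in\Delta$, then $W_l\bar v$ has nonnegative entries with sum $\bar v_1+\dots+\bar v_{2^l}\le2^lM$. The entries of $B\bar v-Me_1$ are nonpositive with sum $\bar v_T-M$. Hence
$$\|W\bar v\|_1\le M/4,\qquad\|B\bar v-Me_1\|_1\le M. \tag{3.6}$$

(b) Let $f=M\mathbf1-Pv\in[0,M]^T$. Then $f_T=M$ and $BPv-Me_1=-Bf$. By (2.1), $\langle Bf,f\rangle\ge M^2/2$. Since $M\mathbf1\in\Delta$, we have $\langle v-Pv,f\rangle\le0$. Therefore
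$$\langle G(1,v),f\rangle\le M^2/4-M^2/2.$$
As $\|f\|\le M\sqrt T$, it follows that $\|G(1,v)\|\ge M/(4\sqrt T)=Kh$.

(c) The first assertion is immediate. By (3.6), the continuous map $v\mapsto v-G(1,v)/4$ takes values in the ball of radius $2M\sqrt T$. Brouwer's theorem gives a fixed point.

(d) Put $\zeta=Pv-Pv'$ and $q=v-v'-\zeta$, so that $\langle q,\zeta\rangle\ge0$. Set
$$X^2=\frac1{4(J+1)}\sum_{l=0}^J2^{-l}\|W_l\zeta\|^2,\qquad Y^2=\chi\|B\zeta\|^2,\qquad\Xi=M|\chi-\chi'|.$$
Identity (2.1) gives $\langle W\zeta,\zeta\rangle\ge X^2/2$ and $\chi\langle B\zeta,\zeta\rangle\ge Y^2/2$. The Cauchy–Schwarz inequality gives $\|W\zeta\|\le X/\sqrt2$.

We bound $\|\zeta\|_\infty$ by the usual dyadic chaining argument. Extend $\zeta$ by zero, fix $j$, and let $A_l$ be the mean of $\zeta_j,\dots,\zeta_{j+2^l-1}$. Then
$$A_0=\zeta_j,\qquad|A_l-A_{l+1}|\le2^{-l/2}\|W_l\zeta\|,\qquad|A_J|\le2^{-J/2}\|W_J\zeta\|.$$
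Consequently,
$$\|\zeta\|_\infty\le\sum_{l=0}^J2^{-l/2}\|W_l\zeta\|\le2(J+1)X.$$

Now $g=4q+W\zeta+\chi B\zeta+(\chi-\chi')(BPv'-Me_1)$. By (3.6) and Young's inequality,
$$\begin{aligned}
\langle g,\zeta+q\rangle&\ge4\|q\|^2+\tfrac12X^2+\tfrac12Y^2-\big(X/\sqrt2+Y+\Xi\big)\|q\|-2(J+1)\Xi X\\
&\ge\|q\|^2+\tfrac14(X^2+Y^2+\Xi^2)-9(J+1)^2\Xi^2.
\end{aligned}$$
The claim follows from
$$\|g\|^2\le(4\|q\|+X+Y+\Xi)^2\le28\big[\|q\|^2+\tfrac14(X^2+Y^2+\Xi^2)\big].\qquad∎$$

### 3.3. The mapping and the initial point

Partition $U$ into the cells
$$C_\infty=\{u:\mathrm d(u)>a\},\qquad C_\nu=\{u:\mathrm d(u)\le a,\ \nu r\le\pi(u)<(\nu+1)r\}\quad(\nu\in\mathbb Z).$$
Let $\mathcal I$ index the nonempty cells, so that $|\mathcal I|\le4Nh/r+3$. Put
$$\chi_\nu(u)=\big(1-\operatorname{dist}(u,C_\nu)/r\big)_+.$$
On the Euclidean space $U\times(\mathbb R^T)^{\mathcal I}$, define
$$F\big(u,(v^\nu)_\nu\big)=\Big(hDu,\ \big(G(\chi_\nu(u),v^\nu)\big)_\nu\Big). \tag{3.7}$$

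Take $x_1=(u_1,0)$, where $u_1$ is the orthogonal projection of $\Gamma_0$ onto the functions in $U$ supported in $[-Nh,Nh)$. Since $h\to0$ and $Nh=b/r\to\infty$, for large $N$ we have
$$\|u_1\|\le1,\qquad\mu(u_1)\ge1-b. \tag{3.8}$$

**Lemma 3.3.** *The mapping (3.7) is $1/28$-cocoercive and has at most $5N$ unknowns. It has a zero $x^*$ with zero $U$-component and $\|x^*\|\le b$.*

*Proof.* Suppose $\chi_\nu(u)$ and $\chi_{\nu'}(u)$ are positive, with $\nu,\nu'\in\mathbb Z$. The two cells then contain points less than $2r$ apart, so Lemma 3.1(b) gives $|\nu-\nu'|\le4$. Thus at most six of the $\chi_\nu$, including $\chi_\infty$, are positive at any point. It follows that
$$\sum_\nu|\chi_\nu(u)-\chi_\nu(u')|^2\le12r^{-2}\|u-u'\|^2.$$

Write $e=u-u'$. By (3.2), the negative terms in Lemma 3.2(d) have total size at most $\frac12hr\|e\|^2$. The first block of $F$ absorbs them, since
$$\langle hDe,e\rangle-\tfrac12hr\|e\|^2\ge\tfrac12\|e-Ze\|^2+\tfrac12hr\|e\|^2\ge\tfrac14\|hDe\|^2.$$
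This proves cocoercivity.

The dimension is $4N+T|\mathcal I|\le4N+8Nr^2+6\sqrt N/b^2\le5N$.

At $u=0$ we have $\chi_\infty=1$ and all other $\chi_\nu=0$. Lemma 3.2(c) therefore gives a zero of norm at most $2M\sqrt T\le16K^3h\le16r^3\le b$. ∎

## 4. Complexity Analysis

Consider any $(\sigma,p,\gamma,b)$-run for (3.7) from $x_1$. Let $u_k$ and $y_k$ be the $U$-components of $w_k$ and $z_k$. Note that $w_1=x_1$.

Call $w_1,z_1,w_2,z_2,\dots$ the *queries*. Each query lies in $x_1$ plus the span of the earlier residuals. Each residual extends the support in $U$ by at most one interval. Hence the $U$-components of $x_k,w_k,z_k$ belong to $U_0$ for $k\le N$.

A query *visits* $C_\nu$ if $\chi_\nu$ is positive at its $U$-component. Step $k$ is *closed* if fewer than $T$ queries before $z_k$ visit the cell containing $y_k$. Otherwise it is *open*.

By Lemma 3.2(a), a query preceded by $j$ visits to $C_\nu$ has its $\nu$th block supported in the first $j$ coordinates. Lemma 3.2(b) therefore gives
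$$\|F(z_k)\|\ge Kh\qquad\text{at every closed step}. \tag{4.1}$$
For an open step $k$, let $\mathcal J_k$ be the set of $i<k$ such that $w_i$ or $z_i$ visits the cell containing $y_k$. Then $|\mathcal J_k|\ge(T-1)/2\ge T/4$.

We prove the following statement by induction for $k\le N+1$:
$$\mu(u_j)\ge1-\sqrt b\quad(j\le k),\qquad\|F(z_j)\|\ge h/2\quad(j<k). \tag{$H_k$}$$
Statement $(H_1)$ follows from (3.8). In the lemmas below, $k\le N$.

**Lemma 4.1.** *If $(H_k)$ holds, then*
$$\mathrm d(u_j)\le\|w_j-x^*-(\Gamma_{\pi(u_j)},0)\|\le a/8\qquad(j\le k).$$
*Moreover, $\sum_{j<k}\delta_j^2\le1$, and $\ell_j\le a/8$ for $j<k$.*

*Proof.* By (2.4) and (R1), both $x_j$ and $w_j$ lie within $1+2b$ of $x^*$ for $j\le k$. Hence
$$\inf_t\|w_j-x^*-(\Gamma_t,0)\|^2=\|w_j-x^*\|^2+1-2\mu(u_j)\le10\sqrt b.$$
This gives the first assertion for small $b$.

Next, $\|w_k-x^*\|\ge\mu(u_k)\ge1-\sqrt b$, and each inertial step increases the squared distance to $x^*$ by at most $4\varepsilon_j$. Summing (2.4) yields
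$$\gamma(2-\gamma)\sum_{j<k}\delta_j^2\le(1+b)^2-(1-\sqrt b)^2+4b\le10\sqrt b.$$
The other assertions follow for small $b$, using $\sigma\ell_j^p\le\delta_j$. ∎

Define $\tau_j=\gamma h\xi_j$, $t_1=0$ and $t_{j+1}=t_j+\tau_j$. The $U$-component of the segment $[w_j,x_{j+1}]$ is
$$u_j(s)=u_j-(s-t_j)Dy_j,\qquad t_j\le s\le t_{j+1}.$$
Call step $j\le N$ *short* if $F(z_j)\ne0$, $\mathrm d(u_j)\le1/100$ and $\ell_j\le1/100$.

**Lemma 4.2.** *On a short step, $\pi_j(s):=\pi(u_j(s))$ is well defined and satisfies*
$$\pi_j'(s)\ge\tfrac12,\qquad|\pi(y_j)-\pi_j(s)|\le2\ell_j,$$
$$-\frac d{ds}\mu(u_j(s))\le2\big(\pi(y_j)-\pi_j(s)\big)_++4r. \tag{4.2}$$

*Proof.* Lemma 2.3 gives $\|u_j(s)-y_j\|\le\ell_j$. Thus $\mathrm d(u_j(s))\le0.03$, and both $u_j(s)$ and $y_j$ lie within $0.04$ of $\Gamma_{\pi_j(s)}$.

Differentiating $\langle u_j(s),\dot\Gamma_{\pi_j(s)}\rangle=0$ gives
$$\pi_j'(s)=\frac{\langle Dy_j,\dot\Gamma_{\pi_j(s)}\rangle}{\langle u_j(s),\ddot\Gamma_{\pi_j(s)}\rangle}.$$
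By (3.3) and (3.4), the numerator and denominator both lie in $[-1.1,-0.9]$. This proves the first inequality. Similarly,
$$-\frac d{ds}\mu(u_j(s))=\langle Dy_j,\Gamma_{\pi_j(s)}\rangle\le\langle y_j,\dot\Gamma_{\pi_j(s)}\rangle+4r.$$
Lemma 3.1(b) gives the other two inequalities. ∎

Under $(H_k)$, all steps before $k$ are short. By Lemma 3.1(b), inertial step $l\le k$ changes the position by at most $2\varepsilon_l$. Therefore
$$\pi(u_j(s))\ge\pi(u_i)+\tfrac12(s-t_i)-2\sum_{i<l\le j}\varepsilon_l\qquad(i\le j\le k). \tag{4.3}$$
This holds at $s=t_j$, and on all of $[t_j,t_{j+1}]$ if step $j$ is short.

**Lemma 4.3.** *Suppose $(H_k)$ holds and step $j\le k$ is open. Then $\mathrm d(y_j)\le a$, and*
$$\pi(y_j)\le\pi(u_i)+2\ell_i+3r\qquad\text{for every }i\in\mathcal J_j. \tag{4.4}$$

*Proof.* Let $i\in\mathcal J_j$. Some $q\in\{u_i,y_i\}$ lies within $r$ of a point $q'$ in the cell containing $y_j$. Lemma 4.1 gives $\mathrm d(q')\le a/4+r\le a$, so this cell is not $C_\infty$. By Lemma 3.1(b),
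$$\pi(y_j)\le\pi(q')+r\le\pi(q)+3r\le\pi(u_i)+2\ell_i+3r.\qquad∎$$

**Lemma 4.4.** *If $(H_k)$ holds, then $\|F(z_k)\|\ge h/2$, $\delta_k\le10a$, and step $k$ is short.*

*Proof.* For a closed step, the residual bound follows from (4.1). For an open step, it follows from Lemmas 4.3 and 3.1(c). Put $t=\pi(u_k)$. By (2.3) and Lemma 4.1,
$$\delta_k\le\frac a8+\frac{h\langle Dy_k,\Gamma_t\rangle}{\|F(z_k)\|}. \tag{4.5}$$

Suppose the step is closed. Since $\delta_k\le\|w_k-x^*\|\le2$, we have $\ell_k\le2/\sigma$ and $\|y_k\|\le4/\sigma$. By (3.4), $\langle Dy_k,\Gamma_t\rangle\le8/\sigma$. Then (4.1), (4.5) and $K\ge1/b$ give $\delta_k\le a/8+8b/\sigma\le a$ for small $b$.

Suppose the step is open, and choose $i\in\mathcal J_k$. Inequality (4.3) at $s=t_k$, together with (4.4), gives
$$\pi(y_k)-t\le2\ell_i+3r+2b\le a.$$
By (3.3), (3.4) and $\mathrm d(y_k)\le a$,
$$\langle Dy_k,\Gamma_t\rangle\le\langle\Gamma_{\pi(y_k)},\dot\Gamma_t\rangle+a+4r\le3a.$$
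Thus (4.5) gives $\delta_k\le a/8+6a$.

In both cases $\ell_k^p\le10a/\sigma=100^{-p}$, so the step is short. ∎

**Lemma 4.5.** *If $(H_k)$ holds, then $(H_{k+1})$ holds.*

*Proof.* By Lemma 4.4, it remains to bound $\mu(u_{k+1})$. All steps $j\le k$ are short, and $\sum_{j\le k}\delta_j^2\le2$. Positions lie in an interval of length $4Nh$, so (4.3) gives
$$t_{k+1}\le8Nh+4b\le9Nh,\qquad rt_{k+1}\le9b. \tag{4.6}$$
The line search gives
$$\ell_j\le\sigma^{-1}r^{1-p}\delta_j=bK\delta_j/\sigma\qquad\text{whenever }\ell_j>r. \tag{4.7}$$
In view of (4.2), we estimate
$$\Lambda_j=\int_{t_j}^{t_{j+1}}\big(\pi(y_j)-\pi_j(s)\big)_+\,ds.$$

*Closed steps.* By (4.1), $\tau_j\le2\delta_j/K$. Treating $\ell_j\le r$ and $\ell_j>r$ separately, we obtain
$$\Lambda_j\le2\ell_j\tau_j\le2r\tau_j+4b\delta_j^2/\sigma.$$
The sum over closed steps is at most $18b+8b/\sigma$.

*Open steps.* For $i\in\mathcal J_j$ and $s\in[t_j,t_{j+1}]$, inequalities (4.3) and (4.4) give
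$$\pi(y_j)-\pi_j(s)\le3r+2\ell_i-\tfrac12(s-t_i)+2\sum_{i<l\le j}\varepsilon_l.$$
The right side is negative if $s-t_i>1$. Otherwise $t_l\le s\le t_l+1$ for every $l$ in the sum. Define
$$I(s)=2\sum_{l\le k}\varepsilon_l\mathbf1_{[t_l,t_l+1]}(s),\qquad
\psi_i(s)=\mathbf1_{\{\ell_i>r,\ s\ge t_i\}}\big(2\ell_i-\tfrac12(s-t_i)\big)_+.$$
In either case, $(\pi(y_j)-\pi_j(s))_+\le5r+I(s)+\psi_i(s)$. Averaging over the at least $T/4$ indices in $\mathcal J_j$ yields
$$\big(\pi(y_j)-\pi_j(s)\big)_+\le5r+I(s)+\frac4T\sum_{i<k}\psi_i(s).$$
The right side no longer depends on $j$. We have $\int I\le2b$, and (4.7) gives
$$\int\psi_i=4\ell_i^2\,\mathbf1_{\{\ell_i>r\}}\le4b^2K^2\delta_i^2/\sigma^2.$$
Since $T\ge K^2$, the sum of $\Lambda_j$ over open steps is at most $47b+32b^2/\sigma^2$.

Finally, integrate (4.2). The inertial steps reduce $\mu$ by at most $b$ in total. By (3.8) and (4.6),
$$\mu(u_{k+1})\ge1-2b-2\sum_{j\le k}\Lambda_j-4rt_{k+1}\ge1-Cb,$$
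where $C$ depends only on $\sigma$. For small $b$, this is at least $1-\sqrt b$. ∎

**Theorem 4.6.** *Let $p>1$, $\gamma\in(0,2)$ and $\sigma_0>0$. There are $c>0$ and $N_0$, depending only on these numbers, with the following property.*

*For all $L,R>0$ and $N\ge N_0$, there are $n\le5N$, a $1/L$-cocoercive mapping $F:\mathbb R^n\to\mathbb R^n$, and a point $x_1$ with $\operatorname{dist}(x_1,S)\le R$, such that every $(\sigma,p,\gamma,E)$-run from $x_1$ with*
$$\sigma R^{p-1}\ge\sigma_0,\qquad E\le cR$$
*satisfies*
$$\min_{k\le N}\min\big\{\|F(x_k)\|,\|F(w_k)\|,\|F(z_k)\|\big\}\ge\frac{cLR}{N^{1-1/(4p)}(\log N)^{1/(2p)}}.$$

*Proof.* Let $\hat F$ be the mapping (3.7), constructed with line-search constant $\hat\sigma=\min\{1,2^{1-p}\sigma_0\}$. Consider a $(\hat\sigma,p,\gamma,b)$-run for $\hat F$.

By Lemma 4.5, $(H_{N+1})$ holds, so $\|\hat F(z_k)\|\ge h/2$ for $k\le N$. By Lemma 4.1, the $U$-components of $x_k$ and $w_k$ have deviation at most $a/8+b$. Lemma 3.1(c) shows that their residuals are also at least $h/2$. By (3.1), $h$ is a constant multiple of $N^{-1+1/(4p)}(\log N)^{-1/(2p)}$.

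Now put
$$F(x)=\frac{LR}{56}\,\hat F(2x/R),$$
and multiply the initial point by $R/2$. The mapping $F$ is $1/L$-cocoercive, and the initial distance to $S$ is at most $(1+b)R/2\le R$. If $c\le b/2$, the substitution $x\mapsto2x/R$ turns every run in the statement into a $(\hat\sigma,p,\gamma,b)$-run for $\hat F$. The result follows after decreasing $c$. ∎

**Corollary 4.7.** *There are absolute constants $c,C>0$ with the following property. Fix the constant $\sigma>0$ and the summable sequence $\{\varepsilon_k\}$ of AIMSPM. Suppose*
$$R\ge C\max\Big\{\frac1\sigma,\ \sum_k\varepsilon_k\Big\},\qquad\frac{LR}{\mathrm{Tol}}\ge C.$$
*Then there are a monotone $L$-Lipschitz system and a point $x_0=x_1$ within distance $R$ of a solution, from which AIMSPM with empty initial memory needs at least*
$$c\,\Big(\frac{LR}{\mathrm{Tol}}\Big)^{8/7}\Big(\log\frac{LR}{\mathrm{Tol}}\Big)^{-2/7}$$
*iterations to reach residual $\mathrm{Tol}$. The same system works for all memory lengths, weights, trial coefficients, safeguards, initial steps, backtracking factors and values of $\theta_{\max}$, even if they change at every iteration.*

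*Proof.* Apply Theorem 4.6 with $p=2$ and $\gamma=\sigma_0=1$. Take the largest $N$ for which its lower bound exceeds $\mathrm{Tol}$. ∎

## 5. Two Cases with the Optimal Rate

### 5.1. Affine systems

We use the following result of Lee and Kim [8]. Let $H$ be monotone and $L'$-Lipschitz, with a zero $y^*$. Starting from $y_0$, the fast extragradient method uses at most $2m$ evaluations to produce $y_m$ with
$$\|H(y_m)\|\le2L'\|y_0-y^*\|/m.$$
Each of its points lies in $y_0$ plus the span of the previously evaluated residuals.

**Proposition 5.1.** *Let $F$ be affine, monotone and $L$-Lipschitz. Suppose $\operatorname{dist}(x_1,S)\le R$ and $0<\mathrm{Tol}\le LR$. For all $\sigma>0$, $p>1$ and $\gamma\in(0,2)$, some $(\sigma,p,\gamma,0)$-run reaches $\|F(z_k)\|\le\mathrm{Tol}$ with $k\le CLR/\mathrm{Tol}$. Here $C$ depends only on $\sigma R^{p-1}$, $p$ and $\gamma$.*

*Proof.* Let $Q$ be the linear part of $F$. Define $\bar\lambda=2R/\mathrm{Tol}$, and define $\bar\ell$ by $\sigma(2\bar\ell)^{p-1}=1/2$. We build the run in stages.

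Let a stage begin at $x$. By (2.4), $\operatorname{dist}(x,S)\le R$. If $F(x)=0$, take $x$ as the trial point and stop. Otherwise, let $y_\lambda$ be the zero of
$$H_\lambda(y)=\lambda F(y)+y-x.$$
The distance $\ell=\|x-y_\lambda\|$ is continuous in $\lambda$, vanishes only at $\lambda=0$, and is at most $R$. Choose $\lambda\in(0,\bar\lambda]$ such that either $\ell=\bar\ell$, or $\lambda=\bar\lambda$ and $\ell<\bar\ell$.

Put $m=\lceil8(1+\lambda L)\rceil$ and $\mathcal K=\operatorname{span}\{Q^iF(x):0\le i<2m\}$. The cited result gives $z\in x+\mathcal K$ with $\|H_\lambda(z)\|\le\ell/4$. Strong monotonicity gives $\|z-y_\lambda\|\le\ell/4$. Hence
$$\tfrac34\ell\le\|x-z\|\le\tfrac54\ell,\qquad\|\lambda F(z)-(x-z)\|\le\tfrac13\|x-z\|.$$
It follows that
$$\frac{\langle F(z),x-z\rangle}{\|F(z)\|}\ge\tfrac12\|x-z\|>\sigma\|x-z\|^p,\qquad\|F(z)\|\le\frac{5\ell}{3\lambda}. \tag{5.1}$$

To place $z$ in the available affine span, perform $m$ steps with $z_j=w_j-\alpha F(w_j)$. For sufficiently small $\alpha>0$, all are accepted with $\xi_j>0$. Their $2m$ residuals are polynomials in $Q$ of exact degrees $0,\dots,2m-1$, applied to $F(x)$. They therefore span $\mathcal K$.

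As $\alpha\to0$, the iterate after these steps tends to $x$. By the strict inequality in (5.1), $z$ is an admissible next trial point when $\alpha$ is small. This step completes the stage.

If $\lambda=\bar\lambda$, then $\|F(z)\|\le\mathrm{Tol}$. Otherwise $\ell=\bar\ell$, and for small $\alpha$ the last step has $\delta\ge\bar\ell/3$. By (2.4), this can happen at most $9R^2/(\gamma(2-\gamma)\bar\ell^2)$ times. Each stage has $m+1=O(LR/\mathrm{Tol})$ steps. ∎

The coefficients of this run depend on $F$. Its purpose is to show that Theorem 4.6 fails for affine mappings.

### 5.2. Zero line-search constant

For $\sigma=0$, Halpern's iteration [4] can be combined with the projection step. Set $w_k=x_k$, $\gamma=1$ and $z_1=x_1$. Given $z_k$, compute $x_{k+1}$ by (R3), and put
$$\tilde z=\frac1{k+1}x_1+\frac k{k+1}\Big(z_k-\frac2LF(z_k)\Big),\qquad d=\tilde z-x_{k+1}.$$
Let $\varphi(\alpha)=\langle F(x_{k+1}+\alpha d),d\rangle$. Choose $\alpha=0$ if $\varphi(0)\ge0$. Otherwise choose $\alpha=1$ if $\varphi(1)\le0$, and a zero of $\varphi$ in $(0,1)$ if not. Set $z_{k+1}=x_{k+1}+\alpha d$.

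The invariant in the next proof is the one known for Halpern's iteration [2, 10]. The new observation is that it survives the line search.

**Proposition 5.2.** *Let $F$ be $1/L$-cocoercive and $\operatorname{dist}(x_1,S)\le R$. The sequence above is a $(0,p,1,0)$-run, and*
$$\|F(z_k)\|\le LR/k\qquad(k\ge1).$$

*Proof.* Rescale $F$ so that $L=2$, and write $f_k=F(z_k)$. The choice of $\alpha$ gives
$$\langle f_{k+1},x_{k+1}-z_{k+1}\rangle\ge0,\qquad\langle f_{k+1},\tilde z-z_{k+1}\rangle\ge0. \tag{5.2}$$
The first inequality is (2.2) with $\sigma=0$, and the span condition is clear.

We show by induction that
$$\Pi_k:=\langle f_k,x_1-z_k\rangle\ge\tfrac{k-1}2\|f_k\|^2.$$
This is trivial for $k=1$. If it holds for $k$, then
$$\langle f_k,\tilde z-z_k\rangle=\frac{\Pi_k-k\|f_k\|^2}{k+1}\ge-\tfrac12\|f_k\|^2.$$
The projection gives $\langle f_k,x_{k+1}-z_k\rangle=0$. Since $z_{k+1}\in[x_{k+1},\tilde z]$, it follows that $\langle f_k,z_{k+1}-z_k\rangle\ge-\frac12\|f_k\|^2$. Cocoercivity now yields
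$$\langle f_{k+1},z_{k+1}-z_k+f_k\rangle\ge-\tfrac12\|f_k\|^2+\tfrac12\|f_{k+1}-f_k\|^2+\langle f_{k+1},f_k\rangle=\tfrac12\|f_{k+1}\|^2.$$
The second inequality in (5.2) states that $\Pi_{k+1}\ge k\langle f_{k+1},z_{k+1}-z_k+f_k\rangle$. This completes the induction.

Finally, for a solution $x^*$ nearest to $x_1$,
$$R\|f_k\|\ge\langle f_k,x_1-x^*\rangle=\Pi_k+\langle f_k,z_k-x^*\rangle\ge\tfrac k2\|f_k\|^2.\qquad∎$$

## 6. Conclusion

With a fixed positive constant in (1.2) and a small total inertial displacement, no method in the class of Definition 2.2 attains the optimal worst-case rate for monotone equations. The iteration count has exponent at least $8/7$, up to a logarithmic factor, against the optimal exponent $1$. This holds with unlimited memory, unbounded trial steps and no safeguard. The loss disappears for affine systems, and for cocoercive systems when $\sigma=0$. The exact exponent for nonlinear systems with $\sigma>0$ remains open.
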